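# Shallow scores survive diffusion only on orthogonal independent components

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow diffusion networks are known to learn data that lie on a subspace or split into orthogonal independent components. In both cases the score is a sum of low-index functions at every noise level. We ask which other distributions have this property. For networks of finite width the answer is essentially none, whatever the width, weights and activations: the data must be an orthogonal product of blocks, each Gaussian outside one direction. No assumption on the data is needed, and the classification extends to functions of higher-dimensional subspaces that pairwise meet only at the origin. For non-orthogonal independent components we obtain the sharp approximation rate on a cube, which is the worst rate any distribution can have. When the subspaces may overlap, a new structure appears: we construct a non-Gaussian Markov chain that stays Markov under every amount of noise.

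## 1 Introduction

A diffusion model must represent the score of the data at many noise levels. Structure in the data therefore helps only to the extent that the noise preserves it. Boffi, Jacot, Tu and Ziemann (2024) study two structures that are preserved: support on a subspace, and independence across orthogonal subspaces. Each makes every noisy score a sum of functions of a few linear features, which a shallow network can learn. They also observe that their argument breaks for non-orthogonal components, although the clean score has the same form.

It is not clear whether these are two examples among many. Noise could replace one decomposition by another, with more terms and with directions that move in time. The heat equation does have solutions that factor along many oblique directions, the simplest being the harmonic polynomial $\prod_{i<j}(x_i-x_j)$.

In this work we show that positivity rules such solutions out. Up to Gaussian directions, the two known structures are the only ones whose scores remain sums over pairwise disjoint subspaces. The proof studies the complex zeros of the noisy density. These zeros also control approximation, and they give sharp rates for the non-orthogonal model. Finally, we show by example that disjointness cannot be dropped.

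## 2 Related Work

**Shallow score models.** Chen et al. (2023) and Oko et al. (2023) exploit the decomposition of the score for data on a subspace. Boffi et al. (2024) treat subspaces and independent components in the Barron space of Bach (2017). Liu, Yang and Zhu (2026) give rates for finite-width networks under smoothness assumptions. These works supply sufficient conditions, and we prove a converse.

**Products of experts.** Zach et al. (2023) show that a product of one-dimensional Gaussian mixture experts keeps its form under the heat flow when its filters are orthogonal. This is the closest positive result to ours. We show that orthogonality is necessary, for arbitrary experts and time-dependent filters.

**Lower bounds for shallow networks.** Dogariu and Bruna (2026) construct distributions whose scores need width $D^{\Omega(\varepsilon^{-4/5})}$ for accuracy $\varepsilon$. Their bounds concern particular examples in growing dimension. Ours fix the dimension and cover every distribution outside the classified family, so neither implies the other. Maiorov (1999) gives worst-case rates for ridge approximation over smoothness classes. Annihilating ridge sums by differential operators is a classical device (Diaconis and Shahshahani, 1984; Pinkus, 2015).

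**Factorized solutions and their zeros.** Oblique product solutions appear in the ground states of Sutherland (1971) and the identities of Macdonald (1972). Nodal lines of eigenfunctions on surfaces cross at equal angles (Cheng, 1976), and we use a complex analogue of this fact. Our minimal-distance argument is modeled on Kelly's proof of the Sylvester–Gallai theorem. Hadamard factorization is a standard tool in characterization problems (Kagan, Linnik and Rao, 1973).

## 3 Problem Formulation and Main Results

Let $p_0$ be an arbitrary probability measure on $\mathbb R^D$. It need not have a density or any moments.

**Diffusion models.** Let $p_t$ be the density of $e^{-t}x_0+\sqrt{1-e^{-2t}}\,w$, where $x_0\sim p_0$ and $w\sim\mathsf N(0,I_D)$ are independent. Its score is $\nabla\log p_t$.

**Low-index networks.** A *network of index $d$* with $m\ge1$ terms is a vector field
$$s(x)=Bx+c+\sum_{j=1}^m g_j(P_{V_j}x),\qquad \dim V_j\le d .$$
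Here $P_V$ is the orthogonal projection onto $V$, and the $g_j:V_j\to\mathbb R^D$ are arbitrary continuous functions. We write $\mathcal N(m,d)$ for this class.

The network is *disjoint* if $V_i\cap V_j=\{0\}$ for $i\ne j$. The subspaces may be oblique and their number is unrestricted. Every network of index one becomes disjoint after merging parallel terms. In particular, this covers all one-hidden-layer networks of finite width, with biases and a skip connection.

**Approximation error.** We set
$$\mathcal E_t(m,d):=\inf_{s\in\mathcal N(m,d)}\int_{[-1,1]^D}\|s-\nabla\log p_t\|^2\,p_t\,dx .$$
This bounds from below the score matching risk of every network in the class, however it is trained.

**Notation.** On $\mathbb C^D$, the product $x\cdot y=\sum_i x_iy_i$ is bilinear. The complexification of $V$ is $V^{\mathbb C}$. Gaussian vectors may be degenerate. Constants $c,C>0$ may depend on $p_0$ and $t$, and may change between occurrences.

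### 3.1 Structures that survive noise

We call $p_0$ a *$d$-product* if $\mathbb R^D$ is an orthogonal sum of subspaces $E_i$ such that:

- the projections $P_{E_i}x_0$ are independent;
- each has the law of $Y_i+G_i$, where $Y_i$ lies in a subspace of $E_i$ of dimension at most $d$, and $G_i$ is an independent Gaussian vector in $E_i$.

The subspace model of Boffi et al. is the case of one block with $G_1=0$. Their independent component model is the case $\dim E_i\le d$.

**Theorem 3.1.** *For every $p_0$ there is a countable set $\mathcal T\subset(0,\infty)$ such that, for every $d\geq 1$, the following are equivalent.*

1. *$p_0$ is a $d$-product.*
2. *For every $t>0$, the score is a disjoint network of index $d$.*
3. *For some $t\in(0,\infty)\setminus\mathcal T$, the score is a disjoint network of index $d$.*

*In that case at most $D$ terms are needed, and their subspaces can be taken mutually orthogonal.*

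Thus extra width never enlarges the set of distributions that a shallow diffusion model represents exactly on an interval of times. Likewise, a product of one-dimensional experts that keeps its form under diffusion can be rewritten with one Gaussian factor and at most $D$ orthogonal filters.

The conclusion cannot be avoided by letting the weights diverge.

**Theorem 3.2.** *If $p_0$ is a $1$-product, then $\mathcal E_t(D,1)=0$ for all $t>0$. Otherwise, for every $t\in(0,\infty)\setminus\mathcal T$ there is a $C$ such that*
$$\mathcal E_t(m,1)\ge e^{-Cm}\qquad\text{for all }m\ge1 .$$

The exceptional set is necessary, and it can contain any finite training schedule.

**Proposition 3.3.** *Given distinct times $t_1,\dots,t_N>0$ with $N\geq1$, there is a mixture of four Gaussians on $\mathbb R^{N+1}$ whose score lies in $\mathcal N(2,1)$ at these times, and in no $\mathcal N(m,1)$ at any other time $t>0$.*

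### 3.2 Non-orthogonal independent components

Let $x_0=Az$, where $A$ is invertible and $z$ has independent coordinates. If the coordinates have smooth positive densities, the clean score lies in $\mathcal N(D,1)$. The next result measures how much of this structure remains after noise is added.

**Theorem 3.4.** *Let $D\ge2$. Suppose that each $z_j$ is sub-Gaussian and not Gaussian, and that some column of $A$ is orthogonal to no other column. Then for almost every $t>0$ there are $c,C>0$ such that, for all $1\le d<D$ and $m\ge1$,*
$$\exp\big(-Cm^{1/(D-d)}\big)\le\mathcal E_t(m,d)\le C\exp\big(-cm^{1/(D-d)}\big).$$
*The upper bound holds for every distribution $p_0$ and every $t>0$.*

Disjointness is not assumed here. For $d=1$, the number of terms needed for error $\varepsilon$ jumps from at most $D$ to $\Theta(\log^{D-1}(1/\varepsilon))$, the largest possible order.

Boffi et al. suggest whitening the data first. Theorem 3.4 applies to any imperfect whitening that leaves the relevant inner products nonzero, however small they are. Its constants depend on $A$, so approximate whitening may still help at a fixed accuracy.

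### 3.3 Overlapping subspaces

Adding noise to a Markov chain usually destroys the Markov property. One might therefore expect Theorem 3.1 to hold without disjointness. It does not.

**Theorem 3.5.** *For every $n\ge3$ there is a finite Gaussian mixture $p_0$ on $(\mathbb R^2)^n$, with $D=2n$, such that:*

1. *for every $t\ge0$, the $n$ blocks form a Markov chain under $p_t$, and $\nabla\log p_t\in\mathcal N(D,4)$;*
2. *$p_0$ is not a $d$-product for any $d<D$.*

*There is also a distribution on $\mathbb R^4$ that is not a $3$-product and whose score lies in $\mathcal N(2,3)$ for all $t>0$.*

## 4 Proof Ideas

### 4.1 From networks to zeros

The density $p_t$ extends to an entire function on $\mathbb C^D$, and the score has poles along its zero set $Z$. If the score is a network of index one, then $Z$ is a union of hyperplanes. Since $p_t$ is positive on $\mathbb R^D$, these hyperplanes have real normals, contain no real point, and come in conjugate pairs.

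### 4.2 Oblique crossings are impossible

Outside a countable set of times, each crossing in $Z$ persists under a small change of time. The heat equation then forces the hyperplanes through it to meet at equal angles. At an oblique crossing, we replace one suitably chosen hyperplane by its conjugate. This produces an oblique crossing strictly closer to $\mathbb R^D$, and a closest one gives a contradiction.

The density therefore factors over orthogonal subspaces, up to the exponential of a quadratic. A second use of persistence shows that the quadratic cannot couple the factors.

### 4.3 Curvature forces width

Any $m$ ridge functions are annihilated by a homogeneous differential operator of controlled order. If $Z$ is curved, the symbol of this operator cannot be small on all normals of $Z$. The operator then leaves a pole of quantifiable strength in the score. Analytic continuation carries this estimate back to the real cube.

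## 5 Conclusion

We classified the distributions whose scores remain disjoint low-index networks under diffusion. We also found the sharp approximation rate for non-orthogonal components, and a new structure that survives with overlapping subspaces.

A classification with overlaps remains open. Rigidity holds at index one and fails from index three on, and we do not know what happens at index two. Our bounds concern the number of terms in fixed dimension. They do not give lower bounds on the Barron norm or on sample complexity.

## A Preliminary results

Up to dilation and normalization, $p_t$ equals $u(\cdot,\tau)$, where $\tau=e^{2t}-1$ and
$$u(x,\tau)=(2\pi\tau)^{-D/2}\,\mathbb E\exp\big(-(x-x_0)\cdot(x-x_0)/2\tau\big).$$
This function is holomorphic on $\mathbb C^D\times\{\operatorname{Re}\tau>0\}$ and satisfies $\partial_\tau u=\frac12\Delta u$. For real $\tau$,
$$|u(x,\tau)|\le(2\pi\tau)^{-D/2}e^{\|\operatorname{Im}x\|^2/2\tau}.\tag{A.1}$$

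For fixed $\tau>0$ we write $u=u(\cdot,\tau)$ and $Z=\{u=0\}$. The set $Z$ is closed under conjugation and misses $\mathbb R^D$. Every hyperplane in $Z$ has a real normal: if $n$ is not a multiple of a real vector, then $x\mapsto n\cdot x$ maps $\mathbb R^D$ onto $\mathbb C$.

We use the following standard facts (Chirka, 1989).

- Every analytic set is a countable union of connected complex manifolds.
- $Z$ is a locally finite union of irreducible hypersurfaces, its *components*.
- The regular points of a component form a connected dense subset of it. So do the smooth points of $Z$ that lie on it.
- Near a smooth point of $Z$ we have $u=\ell^k$ with $\nabla\ell\ne0$. The remaining points of $Z$ have codimension at least two and are removable for holomorphic functions.

A component is a *cylinder over $V$* if all its normals lie in $V^{\mathbb C}$. Equivalently, it is invariant under translation by $(V^\perp)^{\mathbb C}$. It then equals $P_V^{-1}(Y)$ for an irreducible hypersurface $Y\subset V^{\mathbb C}$.

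**Fact A.1** (Two-constants theorem; see Klimek, 1991). *Let $\Omega\subset\mathbb C^n$ be bounded, open and connected. Let $\mathcal K\subset\Omega$ and $E\subset\Omega\cap\mathbb R^n$ be compact, where $E$ has positive $n$-dimensional measure and hence is not pluripolar. There is a $\theta\in(0,1]$ such that every bounded holomorphic $\phi$ on $\Omega$ satisfies*
$$\sup_{\mathcal K}|\phi|\le\big(\sup_E|\phi|\big)^\theta\big(\sup_\Omega|\phi|\big)^{1-\theta}.$$

**Lemma A.2.** *If $\nabla\log u$ is a network with subspaces $V_1,\dots,V_m$, then each component of $Z$ is a cylinder over some $V_j$.*

*Proof.* Take any $b_j\in V_j^\perp$. The operator $\partial_{b_1}\cdots\partial_{b_m}$ annihilates each $g_j(P_{V_j}x)$ as a distribution. Hence $\partial_{b_1}\cdots\partial_{b_m}\nabla\log u$ is constant on $\mathbb R^D$, and so on $\mathbb C^D\setminus Z$.

Near a smooth point write $u=\ell^k$, multiply by $\ell^{m+1}$, and let $\ell\to0$. This gives
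$$k(-1)^m m!\,\nabla\ell\prod_j(b_j\cdot\nabla\ell)=0\quad\text{on }Z.$$
As the $b_j$ are arbitrary, $\nabla\ell\in V_j^{\mathbb C}$ for some $j$. The smooth points on a component thus form a connected manifold covered by $m$ analytic subsets. One of these subsets is the whole manifold. ∎

**Lemma A.3.** *Fix $\tau>0$. The following are equivalent.*

(a) *$x_0$ has the law of $Y+G$, with $Y$ in a $d$-dimensional subspace and $G$ an independent Gaussian.*

(b) *$u(x)=e^{Q(x)}f(P_Wx)$ on $\mathbb R^D$, with $Q$ a real polynomial of degree at most two and $\dim W=d$.*

*Proof.* Assume (a), with $Y\in L$ and $G\sim\mathsf N(\mu,\Sigma)$. The ratio of $u$ to the density of $\mathsf N(\mu,\Sigma+\tau I)$ depends only on the projection of $x$ onto $(\Sigma+\tau I)^{-1}L$. This is (b).

Assume (b). Under $u$, the conditional law of $P_{W^\perp}x$ given $P_Wx$ is Gaussian, with affine mean and fixed covariance. So $u$ is the law of a vector in a $d$-dimensional subspace $L$ plus an independent Gaussian. After dividing out the noise, the characteristic function of $x_0$ is
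$$\varphi(\xi)=\psi(P_L\xi)\,e^{ib\cdot\xi-\xi^{\mathsf T}S\xi/2},$$
with $S$ symmetric and $\psi(0)=1$.

Since $|\varphi|\le1$, the form $S$ is nonnegative on $L^\perp$. Suppose $\eta\in L^\perp$ and $\eta^{\mathsf T}S\eta=0$. Then $\eta\cdot x_0$ is almost surely constant, so $|\varphi|$ is invariant under translation along $\eta$. This forces $S\eta=0$.

Consequently there is a linear map $T:L\to L^\perp$ such that $\xi+T\xi$ is $S$-orthogonal to $L^\perp$. For $\xi\in L$ and $\eta\in L^\perp$,
$$\varphi(\xi+T\xi+\eta)=\varphi(\xi+T\xi)\,e^{ib\cdot\eta-\eta^{\mathsf T}S\eta/2}.$$
The first factor is the characteristic function of an $L$-valued vector, and the second is that of a Gaussian. ∎

## B Analysis of disjoint networks (Section 3.1)

**Lemma B.1** (Persistence). *All but countably many $\tau>0$, which we call* regular, *have the following property. Suppose $u(\cdot,\tau)$ vanishes to order $k$ at $x$. Then there is a local holomorphic curve $x(\delta)$ with $x(0)=x$ such that $u(\cdot,\tau+\delta)$ vanishes to order at least $k$ at $x(\delta)$. Moreover, the degree-$k$ Taylor term of $u(\cdot,\tau)$ at $x$ is harmonic.*

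*Proof.* For each $k$, write the analytic set
$$\{(x,\tau):\partial_x^\gamma u(x,\tau)=0\text{ for all }|\gamma|<k\}$$
as a countable union of connected manifolds. On each of them, the critical set of the coordinate $\tau$ is analytic. It is therefore a countable union of connected manifolds on which $\tau$ is constant. So there are countably many critical values in total. At any other value, the implicit function theorem gives the curve.

For $|\gamma|=k-2$, differentiate $\partial^\gamma u(x(\delta),\tau+\delta)=0$ at $\delta=0$:
$$\tfrac12\Delta\partial^\gamma u+x'(0)\cdot\nabla\partial^\gamma u=0 .$$
The second term involves derivatives of order $k-1$, so it vanishes. Hence $\partial^\gamma\Delta u=0$ at $x$ for all such $\gamma$, which is the last claim. ∎

We let $\mathcal T$ be the set of $t$ for which $e^{2t}-1$ is not regular. Until the proof of Theorem 3.1, $\tau$ is regular.

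**Lemma B.2** (No oblique crossings). *Let $\Pi\subset\mathbb R^D$ be a two-dimensional subspace. Suppose that every component of $Z$ containing a translate of $(\Pi^\perp)^{\mathbb C}$ is a hyperplane. Then any two hyperplanes of $Z$ with normals in $\Pi$ are parallel or orthogonal.*

*Proof.* Regard these hyperplanes as a locally finite family of lines in $\Pi^{\mathbb C}$, and let $p$ be a crossing point. A generic point of $p+(\Pi^\perp)^{\mathbb C}$ lies only on components that contain this whole flat. The lowest Taylor term of $u$ there is a multiple of $\prod_{j=1}^N a_j\cdot h$. Here the real unit vectors $a_j\in\Pi$ are the normals of the lines through $p$, listed with multiplicity.

By Lemma B.1 this product is harmonic. In orthonormal coordinates on $\Pi$ it therefore has the form $\operatorname{Re}(c\,(h_1+ih_2)^N)$. So the $N$ lines are distinct and spaced at angles $\pi/N$. Call $p$ *oblique* if $N\ge3$. This holds exactly when two of the lines through $p$ are not orthogonal.

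Suppose an oblique point exists, with real part $\xi$. By local finiteness we can choose an oblique point $\xi+iy$ with $\|y\|$ minimal. No line contains the real point $\xi$, so we may choose the signs of the normals to make every $a_j\cdot y>0$. These normals are equally spaced in an open half-plane. The two extreme ones, $a$ and $b$, satisfy $a\cdot b=-\kappa$, where $\kappa=\cos(\pi/N)\in(0,1)$.

Put $\alpha=a\cdot y>0$ and $\beta=b\cdot y>0$. The conjugate of the line with normal $b$ also belongs to the family. It meets the line with normal $a$ at $\xi+iy'$, where $a\cdot y'=\alpha$ and $b\cdot y'=-\beta$. This crossing is oblique, and
$$\|y'\|^2=\frac{\alpha^2+\beta^2-2\kappa\alpha\beta}{1-\kappa^2}<\frac{\alpha^2+\beta^2+2\kappa\alpha\beta}{1-\kappa^2}=\|y\|^2 .$$
This contradicts minimality. ∎

The next two results use the following hypothesis.

**(H)** There is a finite or countable family of subspaces $V_j$ of dimension at most $d$, pairwise meeting only at $0$, such that each component of $Z$ is a cylinder over one of them.

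**Lemma B.3.** *Assume* (H). *Let $Z_1,Z_2$ be components over different subspaces $V_1,V_2$. Then $n_1\cdot n_2=0$ for all normals $n_1$ of $Z_1$ and $n_2$ of $Z_2$.*

*Proof.* Suppose first that both are hyperplanes, and let $\Pi$ be the span of their real normals. By disjointness, $\dim(\Pi\cap V_j)\le1$ for every $j$. If a cylinder over $V_j$ contains a translate of $(\Pi^\perp)^{\mathbb C}$, it contains a translate of $((\Pi\cap V_j)^\perp)^{\mathbb C}$. That space has codimension at most one, so the cylinder is a hyperplane. Lemma B.2 now applies.

Suppose next that they are not both hyperplanes. Write $Z_i=P_{V_i}^{-1}(Y_i)$. The map $(P_{V_1},P_{V_2})$ is onto $V_1^{\mathbb C}\times V_2^{\mathbb C}$. Hence
$$X=\{x:P_{V_i}x\text{ is a regular point of }Y_i\text{ for }i=1,2\}$$
is a connected manifold. Its normal space is spanned by $n_1$ and $n_2$, and these two normals vary independently on $X$.

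We claim that no third component $Z_3$ contains $X$. If it did and were a cylinder over $V_1$ or $V_2$, it would equal $Z_1$ or $Z_2$. So it is a cylinder over a third subspace $V_3$. Then $P_{V_3}(X)$ has empty interior in $V_3^{\mathbb C}$, and $P_{V_3}|_X$ is nowhere a submersion.

At every point of $X$, some nonzero combination of $n_1$ and $n_2$ therefore lies in $V_3^{\mathbb C}$. Both coefficients are nonzero by disjointness. Fixing $n_2$ and taking any two normals $n_1,n_1'$ of $Z_1$, we get
$$\alpha n_1+n_2,\ \ \alpha'n_1'+n_2\in V_3^{\mathbb C},\qquad\alpha\alpha'\ne0 .$$
The difference lies in $V_1^{\mathbb C}\cap V_3^{\mathbb C}=\{0\}$. So $Z_1$ has a constant normal direction and is a hyperplane. The same holds for $Z_2$. This contradiction proves the claim.

On a dense subset of $X$, the lowest Taylor term of $u$ is thus a multiple of $\xi^k\eta^l$, where $\xi=n_1\cdot h$ and $\eta=n_2\cdot h$ are independent linear forms. In its Laplacian, the coefficient of $\xi^{k-1}\eta^{l-1}$ is $2kl\,n_1\cdot n_2$. Lemma B.1 and continuity finish the proof. ∎

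**Proposition B.4.** *Under* (H), *$p_0$ is a $d$-product.*

*Proof.* **Step 1: factorization.** The span of all normals of all components over $V_j$ is closed under conjugation. It therefore equals $W_j^{\mathbb C}$ for some $W_j\subset V_j$. By Lemma B.3 the $W_j$ are mutually orthogonal. Let $W_1,\dots,W_K$ be the nonzero ones, with projections $P_j$.

Let $f_j$ be the restriction of $u$ to $W_j^{\mathbb C}$, and put $F(x)=\prod_jf_j(P_jx)$. Every component is a cylinder over one $W_j$, and $0\notin Z$. So $F$ and $u$ have the same zeros with the same multiplicities, and $u=e^QF$ with $Q$ entire.

By (A.1), both $u$ and $F$ have order at most two. Hadamard's theorem, applied on each complex line through $0$, shows that $Q$ has degree at most two. By positivity we may take
$$Q(x)=-\tfrac12x^{\mathsf T}Mx+\beta\cdot x+c$$
with real coefficients and $M$ symmetric.

**Step 2: the quadratic does not couple the factors.** For small $\delta>0$, let $G_\delta\sim\mathsf N(0,C_\delta)$ with $C_\delta=\delta(I+\delta M)^{-1}$. Put $F_\delta(y)=\mathbb EF(y+G_\delta)$. Completing the square gives
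$$u(x,\tau+\delta)=e^{Q_\delta(x)}F_\delta\big((I+\delta M)^{-1}(x+\delta\beta)\big)\tag{B.1}$$
for a polynomial $Q_\delta$. We claim that $C_\delta^\times:=\sum_{i\ne j}P_iC_\delta P_j$ vanishes identically.

Suppose not. Then $C_\delta^\times=\delta^rB+O(\delta^{r+1})$ with $r\ge1$ and, after relabeling, $P_1BP_2\ne0$. Let $G_\delta^0$ be an independent centered Gaussian with covariance $\sum_jP_jC_\delta P_j$. Put $F_\delta^0(y)=\mathbb EF(y+G_\delta^0)$. This is a product of functions of the separate variables $P_jy$.

By (A.1), $F$ and its derivatives are bounded wherever $\operatorname{Im}y$ is bounded. Gaussian integration by parts gives
$$\begin{aligned}F_\delta(y)-F^0_\delta(y)&=\tfrac12\int_0^1\mathbb E\operatorname{tr}\Big(C^\times_\delta\nabla^2F\big(y+\sqrt\theta\,G_\delta+\sqrt{1-\theta}\,G_\delta^0\big)\Big)d\theta\\&=\tfrac12\delta^r\operatorname{tr}\big(B\nabla^2F(y)\big)+o(\delta^r).\end{aligned}\tag{B.2}$$
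This holds locally uniformly in $y$, together with all derivatives.

The normals of $\{f_i=0\}$ span $W_i^{\mathbb C}$. So there are smooth points $y_i$ of $\{f_i=0\}$, $i=1,2$, whose normals satisfy $n_1^{\mathsf T}Bn_2\ne0$. At $y_1+y_2$, the lowest Taylor term of $F$ is $c_0(n_1\cdot h)^k(n_2\cdot h)^l$ with $c_0\ne0$. By Lemma B.1 and (B.1), $F_\delta$ vanishes to order at least $k+l$ at points $y(\delta)\to y_1+y_2$.

Choose $e_i\in W_i^{\mathbb C}$ with $n_i\cdot e_i=1$, and set $T_{a,b}=\partial_{e_1}^a\partial_{e_2}^bF^0_\delta(y(\delta))$. Then $T_{k,l}\to c_0\,k!\,l!$. From (B.2) and $n_i^{\mathsf T}Bn_i=0$ we also get
$$T_{k-1,l},\ T_{k,l-1}=O(\delta^r),\qquad T_{k-1,l-1}=-c_0\,k!\,l!\,(n_1^{\mathsf T}Bn_2)\,\delta^r+o(\delta^r).$$
The product form of $F_\delta^0$ implies
$$T_{k-1,l-1}\,T_{k,l}=T_{k-1,l}\,T_{k,l-1}.$$
The left side has exact order $\delta^r$ and the right side is $O(\delta^{2r})$. This contradiction proves the claim.

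**Step 3: the blocks.** Expanding $C_\delta$ in powers of $\delta$ gives $P_iM^nP_j=0$ for all $i\ne j$ and $n\ge0$. The spaces $E_j=\sum_{n\ge0}M^nW_j$ are therefore mutually orthogonal and $M$-invariant. Let $E_0$ be the orthogonal complement of their sum.

The polynomial $Q$ splits over $E_0,\dots,E_K$, so $u$ is a product density over these blocks. Dividing characteristic functions by that of the noise shows that the projections of $x_0$ are independent. Lemma A.3, applied in each block, completes the proof. ∎

*Proof of Theorem 3.1.* Applying Lemma A.3 in each block shows that (1) implies (2), with at most $D$ orthogonal subspaces. Clearly (2) implies (3). If (3) holds, Lemma A.2 gives (H) at a regular time, and Proposition B.4 gives (1). ∎

## C Approximation bounds (Sections 3.1 and 3.2)

**Lemma C.1.** *Suppose that, near some point and after permuting coordinates, the zero set of $p_t$ is a holomorphic graph $x_D=\alpha(x')$. Suppose $\nabla^2\alpha$ has rank at least $r$ at that point. Then for $1\le d\le r$ and all $m\ge1$,*
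$$\mathcal E_t(m,d)\ge\exp\big(-Cm^{1/(r+1-d)}\big).$$

*Proof.* Relabel coordinates so that $x'\mapsto(\partial_1\alpha,\dots,\partial_r\alpha)$ is a submersion at the point. Fix $s\in\mathcal N(m,d)$. All constants below are independent of $s$ and $m$.

Real homogeneous polynomials of degree $N$ in $(\xi_1,\dots,\xi_r,\xi_D)$ form a space of dimension $\binom{N+r}r$. Vanishing on one $V_j$ imposes at most $\binom{N+d-1}{d-1}$ linear conditions. So for some $2\le N\le Cm^{1/(r+1-d)}$, a nonzero such polynomial $q$ vanishes on every $V_j$. Normalize its coefficients to have $\ell_1$ norm one. Then $q(\partial)s=0$ as a distribution.

Put
$$\phi=\frac1{N!}\,q(\partial)\,\partial_D\log p_t .$$
By Cauchy's estimates, $|\phi|+\|\nabla\phi\|\le C^N$ on any fixed compact set without zeros of $p_t$.

Near the given point, $p_t=(x_D-\alpha)^ke^g$. So $(x_D-\alpha)^{N+1}\phi$ is holomorphic there, and on the graph it equals $(-1)^Nk\,q(-\nabla\alpha,1)$. As $x'$ ranges over a small fixed closed ball $U$, the first $r$ entries of $-\nabla\alpha$ cover a fixed polydisc. The coefficient norm of a polynomial of degree at most $N$ is at most $C^N$ times its supremum on that polydisc. Hence $\sup_U|q(-\nabla\alpha,1)|\ge c^N$.

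The maximum principle in $x_D$ now gives $\sup_{\mathcal K}|\phi|\ge c^N$, where
$$\mathcal K=\{x'\in U,\ |x_D-\alpha(x')|=\rho\}$$
and $\rho>0$ is small and fixed.

The complement of the zero set is connected. It therefore contains a relatively compact domain $\Omega$ that includes $\mathcal K$ and $[-1,1]^D$. Fact A.1 with $E=[-\frac12,\frac12]^D$ gives $\sup_E|\phi|\ge c^N$. The gradient bound then gives $\int_E\phi^2\ge c^N$.

Let $\psi=\phi\prod_i(1-x_i^2)_+^{N+1}$. This function is $C^N$ and supported on $[-1,1]^D$. Cauchy's estimates give $|q(\partial)\psi|\le N!\,C^N$. Integrating by parts,
$$c^N\le\int\phi\psi=\frac{(-1)^N}{N!}\int(\partial_D\log p_t-s_D)\,q(\partial)\psi\le C^N\|\nabla\log p_t-s\|_{L_2([-1,1]^D)} .$$
Since $p_t$ is bounded below on the cube, the lemma follows. ∎

*Proof of Theorem 3.2.* The first claim is contained in Theorem 3.1. Now let $t\notin\mathcal T$. If every component of $Z$ is a hyperplane, then (H) holds with $d=1$, taking the $V_j$ to be the distinct real normal lines. In that case $p_0$ is a $1$-product by Proposition B.4. Otherwise some component has a nonconstant normal direction, and Lemma C.1 applies with $r=1$. ∎

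*Proof of Theorem 3.4.* **Upper bound.** The score is holomorphic near the cube. By Bernstein's theorem, polynomials of degree $N$ approximate it there with error $Ce^{-cN}$.

Write $x=(x_1,\dots,x_{d-1},x'')$ with $x''\in\mathbb R^{D-d+1}$. There are $\binom{N+D-d}{D-d}$ directions $a_j$ such that every polynomial of degree at most $N$ in $x''$ is a sum of univariate polynomials in the $a_j\cdot x''$ (Pinkus, 2015). Treating $x_1,\dots,x_{d-1}$ as parameters, every polynomial vector field of degree $N$ lies in $\mathcal N\big(\binom{N+D-d}{D-d},d\big)$. This gives the bound.

**Lower bound.** Put $\Gamma=A^{\mathsf T}A$. After relabeling and rescaling, $\Gamma_{11}=1$ and $\Gamma_{1j}\ne0$ for all $j$. Up to a zero-free factor, $u(x,\tau)$ equals $H(A^{\mathsf T}x/\tau,1/\tau)$, where
$$H(y,\lambda)=\mathbb E\exp\big(y\cdot z-\tfrac\lambda2z^{\mathsf T}\Gamma z\big).$$
Define, with derivatives in $y$,
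$$J=\det\begin{pmatrix}\nabla^2H&\nabla H\\ \nabla H^{\mathsf T}&0\end{pmatrix}.$$
At a zero of $H$, we have $J\ne0$ exactly when the zero is simple and the zero set is locally a graph with invertible Hessian. This property is preserved by invertible linear maps. By Lemma C.1 with $r=D-1$, it suffices to find such a zero for almost every $\lambda>0$.

*One value of $\lambda$.* By sub-Gaussianity, $H$ is holomorphic near $\lambda=0$. Moreover $H(y,0)=\prod_jf_j(y_j)$, where each $f_j(y)=\mathbb Ee^{yz_j}$ has order at most two. Since $z_1$ is not Gaussian, Hadamard's theorem gives a zero $\zeta$ of $f_1$, say of order $k$. For $j\ge2$, choose a real $y_j^*$ with $(\log f_j)'''(y_j^*)\ne0$. For $y'=(y_2,\dots,y_D)$ near $y^*$, put
$$\Lambda(y')=\sum_{j\ge2}\Gamma_{1j}(\log f_j)'(y_j).$$
The matrix $\nabla^2\Lambda(y^*)$ is diagonal and invertible.

The Taylor series of $H$ in $\lambda$ is $\exp(-\frac\lambda2\nabla^{\mathsf T}\Gamma\nabla)H(y,0)$. Substitute $\lambda=\epsilon^2$ and $y_1=\zeta+\epsilon\eta$. The exponent becomes
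$$-\tfrac12\partial_\eta^2-\epsilon\,\partial_\eta\sum_{j\ge2}\Gamma_{1j}\partial_j+O(\epsilon^2).$$
Let $h_k=e^{-\partial_\eta^2/2}\eta^k$ be the Hermite polynomial. For constants $c_0\ne0$ and $c_1$,
$$\frac{H}{c_0\,\epsilon^k\prod_{j\ge2}f_j(y_j)}=h_k(\eta)+\epsilon\big(c_1h_{k+1}(\eta)-h_k'(\eta)\Lambda(y')\big)+O(\epsilon^2),$$
and the left side is holomorphic in $(\epsilon,\eta,y')$.

Any root $\eta_0$ of $h_k$ is simple. The implicit function theorem gives a graph of simple zeros
$$y_1=\zeta+\epsilon\eta_0+\epsilon^2\big(\Lambda(y')+\text{const}\big)+O(\epsilon^3).$$
For small $\epsilon>0$ its Hessian at $y^*$ is invertible. Fix such a value $\lambda_0=\epsilon^2$.

*Almost every $\lambda$.* A zero of $H(\cdot,\lambda)$ with $J\ne0$ exists if and only if $J/H$ is not entire in $y$. One direction is clear. For the other, a quotient that is not entire has a pole at some smooth zero, where $H=\ell^k$. There $J$ is divisible by $\ell^{(k-1)(D+1)}$, and hence by $H$ if $k\ge2$. So $k=1$, and $J$ does not vanish identically on the nearby zeros.

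Let $I\subset(0,\infty)$ be a compact interval containing $\lambda_0$. Since $H(0,\lambda)>0$ on $I$, we can expand $J/H=\sum_\gamma c_\gamma(\lambda)y^\gamma$. The coefficients are holomorphic and satisfy $|c_\gamma|\le C^{|\gamma|+1}$ on a bounded connected complex neighborhood of $I$. The quotient is entire exactly when
$$\max_{|\gamma|=n}|c_\gamma(\lambda)|^{1/n}\to0 .$$
Suppose this held on a subset of $I$ of positive measure. By Egorov's theorem it would hold uniformly on a compact set of positive measure. By Fact A.1 it would then hold at $\lambda_0$, which is false. As $I$ is arbitrary, the proof is complete. ∎

## D Constructions (Sections 3.1 and 3.3)

*Proof of Proposition 3.3.* Put $\tau_k=e^{2t_k}-1$, $\Sigma=\operatorname{diag}(1,\dots,N+1)$ and $a=(1,\dots,1)$. By partial fractions there is a $b\in\mathbb R^{N+1}$ with
$$\rho(\tau):=a^{\mathsf T}(\Sigma+\tau I)^{-1}b=\frac{\prod_{k=1}^N(\tau-\tau_k)}{\prod_{i=1}^{N+1}(\tau+i)} .$$
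Since $\rho$ has a positive root and is not identically zero, $a$ and $b$ are linearly independent.

Let $x_0=\epsilon_1a+\epsilon_2b+G$, where the uniform signs $\epsilon_i$ and $G\sim\mathsf N(0,\Sigma)$ are independent. Put $y_1=a^{\mathsf T}(\Sigma+\tau I)^{-1}x$ and $y_2=b^{\mathsf T}(\Sigma+\tau I)^{-1}x$. Then $u$ is a Gaussian factor times
$$\mathbb E\,e^{\epsilon_1y_1+\epsilon_2y_2-\epsilon_1\epsilon_2\rho}=\cosh\rho\cosh y_1\cosh y_2-\sinh\rho\sinh y_1\sinh y_2 .$$
If $\rho=0$, the score lies in $\mathcal N(2,1)$.

If $\rho\ne0$, this function has zeros, since $\tanh y_1\tanh y_2=\coth\rho$ is solvable. However, it vanishes identically on no line with a real direction $v$. If $v_1v_2\ne0$, one of the four exponentials dominates along the line. If $v_1v_2=0$, vanishing would require a common zero of $\cosh$ and $\sinh$. By Lemma A.2, the score lies in no $\mathcal N(m,1)$. ∎

*Proof of Theorem 3.5.* We use the anticommuting Pauli matrices
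$$S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Draw independent uniform signs $\epsilon_0,\dots,\epsilon_n$, and put $R_k=\epsilon_{k-1}S_1+\epsilon_kS_2$. Then $R_k^2=2I$ and $\operatorname{tr}R_k=0$. Given the signs, draw independent vectors $y_k\sim\mathsf N(0,I+\frac12R_k)$ for $k=1,\dots,n$. Let $p_0$ be the law of $(y_1,\dots,y_n)$.

At time $t$, the conditional covariance of block $k$ is $I+b_tR_k$, where $b_t=e^{-2t}/2$. Its determinant $1-2b_t^2$ does not depend on the signs. Its inverse is $\kappa_t(I-b_tR_k)$ with $\kappa_t=(1-2b_t^2)^{-1}$, which is affine in the signs. The average over the signs therefore factors. With $y_0=y_{n+1}=0$,
$$p_t(y)\propto e^{-\kappa_t\|y\|^2/2}\prod_{k=0}^n\cosh\Big(\tfrac{\kappa_tb_t}2\big(y_k^{\mathsf T}S_2y_k+y_{k+1}^{\mathsf T}S_1y_{k+1}\big)\Big).$$
This proves (1).

For $1\le k<n$, the zero set of $p_t$ contains the irreducible quadric
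$$y_k^{\mathsf T}S_2y_k+y_{k+1}^{\mathsf T}S_1y_{k+1}=\frac{i\pi}{\kappa_tb_t}.$$
Its normals span the four coordinates of blocks $k$ and $k+1$. Suppose $p_0$ is a $d$-product. By Theorem 3.1 and Lemma A.2, each of these four-dimensional spaces lies in a member of one pairwise disjoint family of subspaces of dimension at most $d$. Consecutive spaces overlap, so they all lie in the same member. Hence $d\ge D$, which proves (2).

For the last claim, take $n=1$ and the law of $(\epsilon_0,y_1,\epsilon_1)\in\mathbb R^4$. For $t>0$, its noisy density at $(x_1,y,x_4)$ is a Gaussian factor times
$$\cosh\big(a_tx_1+\tfrac{\kappa_tb_t}2y^{\mathsf T}S_1y\big)\cosh\big(a_tx_4+\tfrac{\kappa_tb_t}2y^{\mathsf T}S_2y\big),\qquad a_t=\frac{e^{-t}}{1-e^{-2t}} .$$
So the score lies in $\mathcal N(2,3)$. The components of the zero set are paraboloids, whose normals span either the coordinates $(x_1,y)$ or the coordinates $(y,x_4)$. These spaces overlap and together span $\mathbb R^4$. The same argument shows that the law is not a $3$-product. ∎
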